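# Universal Pseudo-Outcomes for Heterogeneous Treatment Effects: Adaptive Assignment and the Necessity of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when conditional average treatment effect (CATE) estimation can be reduced to ordinary regression by a single set of pseudo-outcomes, built without the propensity score and without knowing the structure of the effect.

If the response functions lie in a reproducing kernel Hilbert space (RKHS), such pseudo-outcomes exist even when treatments and covariates depend on past outcomes in an unknown way. They come from one pass of kernel gradient descent, run backward in time. Their noise is dominated, in the matrix order and with constant arbitrarily close to one, by that of an oracle that knows every nuisance function. Their squared bias, summed over the whole sample, is logarithmic. For Sobolev responses with i.i.d. covariates and Gaussian noise, this converts an adaptive study into an i.i.d. regression sample of the CATE, with vanishing total variation error and the optimal variance.

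Conversely, pseudo-outcomes that are linear in the responses have this universal property only for kernel models, up to a logarithmic factor. For $\ell_1$-constrained regression and two-layer ReLU networks, nonlinear constructions fail as well.

## 1 Introduction

A treatment effect is often much simpler than the two response functions that define it. Meta-learners exploit this in two stages: they build pseudo-outcomes and then regress them on the covariates (Künzel et al., 2019; Kennedy, 2023). The first stage usually relies on an estimated propensity score.

Kim (2026) showed that the propensity score is unnecessary when the responses lie in an RKHS. Undersmoothed kernel ridge regression (KRR), followed by a second KRR, attains the rate of the contrast class with effective sample size $n\kappa$, where $\kappa$ measures overlap. One first stage serves three contrast models and two losses. This suggests a broader principle: under a kernel outcome model, CATE estimation is just regression, however treatment was assigned.

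Two questions stand between that result and the principle.

The first concerns assignment. Clinicians and recommender systems react to earlier outcomes, often without recording their assignment probabilities. We show that a single update of the assignment rule can raise the squared error of two-stage KRR from order $1/n$ to order $1/\log n$, even under strict overlap.

The second concerns kernels. A single linear summary of the CATE can be estimated without a propensity model for many outcome classes. It is therefore unclear whether the RKHS is essential or only convenient.

### 1.1 Contribution

- **Universal pseudo-outcomes (Theorem 3).** One first stage matches the oracle doubly robust pseudo-outcomes in all directions at once. It requires no independence, mixing, policy convergence or eigenvalue decay.
- **Reduction to i.i.d. regression (Theorem 4, Corollary 5).** With Gaussian noise and exogenous covariates, any regression procedure keeps its high-probability guarantees. For Sobolev responses, the variance of the resulting sample is asymptotically optimal, including the constant.
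- **Rates (Corollaries 6 and 7).** With sub-Gaussian noise, the $L^2$ and pointwise rates of Kim (2026) hold under adaptive assignment. We also cover arbitrary contrast classes, including an unknown low-dimensional projection.
- **Necessity of kernels (Theorem 8).** The best noise level of linear pseudo-outcomes is determined, up to a logarithm, by the smallest kernel ball containing the outcome class. A second bound covers all nonlinear constructions and has a sharp exponent.

### 1.2 Related Work

**CATE Estimation.** Minimax rates over Hölder classes are studied by Gao and Han (2020), Kennedy et al. (2024), Liu and Neykov (2026), and Hou and Li (2026). For scalar targets, Hirshberg and Wager (2021) and Gu et al. (2026) avoid modeling the propensity score under general outcome classes. These works assume independent observations.

**Adaptively Collected Data.** Most methods use known assignment probabilities (Hadad et al., 2021; Lee and Ma, 2024) or a stability condition (Shen et al., 2026). For unknown policies in linear models, the bounds of Lin et al. (2023) grow with the number of adaptively chosen coordinates.

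Running gradient descent backward to obtain martingale errors is due to Deshpande et al. (2018); see also Kowshik et al. (2021). Deshpande et al. analyze the final iterate in fixed dimension, under a minimum-eigenvalue condition. We use the whole trajectory and prove an operator bound that is independent of the dimension.

**Techniques.** Our upper bound combines the energy identity of the least-mean-squares filter (Hassibi et al., 1996), an isometric dilation in the manner of Sz.-Nagy, and the trace-exponential method (Ahlswede and Winter, 2002). Adding Gaussian noise to complete a covariance is a standard device in comparing experiments (e.g., Reiß, 2008). Our lower bound passes from determinants to a factorization norm, as Matoušek et al. (2020) do in discrepancy theory.

### 1.3 Notation

The letters $c,C$ denote positive constants, and $\lesssim$ hides constants but no logarithms. We write $X=(x_1,\dots,x_n)$ and $h(X)=(h(x_t))_{t\le n}$, and set $\|h\|_n^2=\|h(X)\|^2/n$. The symbols $\preceq$ and $\circ$ denote the semidefinite order and the entrywise product. The standard normal distribution function is $\Phi$.

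## 2 Problem Setup

### 2.1 Treatment Regime and CATE

We observe $(x_t,a_t,y_t)_{t\le n}$ in time order, adapted to a filtration $(\mathcal G_t)$. Here $a_t\in\{0,1\}$ and
$$y_t=f^\star_{a_t}(x_t)+\varepsilon_t .$$
The target is $h^\star=f_1^\star-f_0^\star$, which is the CATE under consistency and sequential unconfoundedness.

The law of $x_t$ and the propensity $\pi_t=\mathbb P(a_t=1\mid\mathcal G_{t-1},x_t)$ are unknown and may depend on the entire past. Put $\mathcal G_t^-=\sigma(\mathcal G_{t-1},x_t,a_t)$. A random vector $g\in\mathbb R^n$ is *non-anticipating* if each $g_t$ is $\mathcal G_t^-$-measurable.

### 2.2 Assumptions

**Assumption 1 (Noise).** For all $u\in\mathbb R$, $\mathbb E[e^{u\varepsilon_t}\mid\mathcal G_t^-]\le e^{\sigma^2u^2/2}$.

We call the covariates *exogenous* if this also holds given $(\mathcal G_t^-,X)$. One example is *i.i.d. covariates*, by which we mean that $x_t\sim\mathcal P_x$ independently of $\mathcal G_{t-1}$. Treatments may still be adaptive.

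**Assumption 2 (Outcome Model).** The space $\mathcal F$ is a separable RKHS with $K(x,x)\le1$, and $\|f_0^\star\|_{\mathcal F}^2+\|f_1^\star\|_{\mathcal F}^2\le M^2$.

We write $\phi_t=K(x_t,\cdot)$.

**Assumption 3 (Weak Overlap).** There are $\sigma(\mathcal G_{t-1},x_t)$-measurable variables $p_{0,t},p_{1,t}\in(0,1]$ such that, for $a\in\{0,1\}$,
$$\mathbb E[p_{a,t}\,\phi_t\otimes\phi_t\mid\mathcal G_{t-1}]\preceq\mathbb E[\mathbf 1(a_t=a)\,\phi_t\otimes\phi_t\mid\mathcal G_{t-1}]+I/n .$$
Define $\omega_t$ by $1/\omega_t=1/p_{0,t}+1/p_{1,t}$.

Whenever $0<\pi_t<1$, the true probabilities qualify and give $\omega_t=\pi_t(1-\pi_t)$. The operator-overlap condition of Kim (2026), which allows propensities equal to $0$ or $1$, gives $p_{a,t}=\kappa/2$ and $\omega_t=\kappa/4$.

### 2.3 Fundamental Limits

An oracle that knows $\pi_t,f_0^\star,f_1^\star$ can form the doubly robust pseudo-outcome
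$$h^\star(x_t)+\frac{a_t-\pi_t}{\pi_t(1-\pi_t)}\,\varepsilon_t. \tag{1}$$
If the noise has variance $\sigma^2$, this has conditional variance $\sigma^2/(\pi_t(1-\pi_t))$.

No reduction to regression can do better. Let $Q_v$ be the law of $(X,\,h^\star(X)+\sqrt v\,Z)$, where $Z\sim N(0,I_n)$ is independent of $X$.

**Lemma 1 (Benchmark).** Suppose that $\mathcal F$ contains the constants and that the data are i.i.d., with $\pi_t\equiv\kappa$ and $N(0,\sigma^2)$ noise. Suppose a randomized function of the data is within total variation $o(1)$ of $Q_{v_n}$, uniformly over the ball in Assumption 2. Then $\liminf v_n\ge\sigma^2/(\kappa(1-\kappa))$.

Batch imputation can be far from this benchmark once assignment adapts.

**Proposition 2 (Failure of Two-Stage KRR).** Let $n$ be even and let the covariates be i.i.d. uniform on $\{1,\dots,D\}$. Take $K(x,x')=\mathbf 1(x=x')$, $f_0^\star=f_1^\star=0$ and $N(0,1)$ noise. Run Algorithm 1 of Kim (2026) with the constants as contrast class, main regularizer $\lambda\le1$ and nuisance regularizer $\bar\lambda>0$.

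If $n/D\ge\max(n\bar\lambda,C)$, there is a policy with $\pi_t\in[1/4,3/4]$, updated only once, for which
$$\mathbb E(\hat h-h^\star)^2\ge cD/n .$$

At the prescribed value $\bar\lambda\asymp\log n/n$, one may take $D\asymp n/\log n$. Both results are proved in Appendix D.

## 3 Methodology: Reverse-Time Imputation

### 3.1 Algorithm Structure

Fix $\alpha\in(0,1]$ and $\delta\in(0,1/2)$, and set
$$\eta=\frac{\alpha^2}{25\log(8n/\delta)} .$$
The initial functions $\tilde f_0,\tilde f_1\in\mathcal F$ are zero by default, but they may depend on all the data.

> **Algorithm 1.**
>
> 1. Set $\hat f_{a,n+1}=\tilde f_a$ for $a\in\{0,1\}$.
> 2. For $t=n,n-1,\dots,1$, compute
> $$\hat f_{a,t}=\hat f_{a,t+1}+\eta\,\mathbf 1(a_t=a)\big(y_t-\hat f_{a,t+1}(x_t)\big)\phi_t,\qquad m_t=\hat f_{1,t}(x_t)-\hat f_{0,t}(x_t).$$
> 3. Apply any regression method to $\{(x_t,m_t)\}_{t\le n}$.

With zero initialization, Step 2 takes $O(n^2)$ kernel evaluations. It does not use $\sigma$, $M$ or the overlap level.

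Let $T$ be the matrix of the linear map $y\mapsto m$ under zero initialization. It is upper triangular, and its $t$-th column depends only on $(x_j,a_j)_{j\le t}$. The weight placed on $\varepsilon_t$ is thus fixed before the policy can react to $\varepsilon_t$. This is the reason for reversing time.

### 3.2 Gaussian Completion

An optional step makes the noise white. Suppose that $\sigma$ and a constant lower bound $\omega\le\omega_t$ are known. Choose $s>0$ and put
$$v=\big((1+\alpha)\sigma^2+s^2\big)/\omega .$$
If $TT^\top\preceq(1+\alpha)I/\omega$, draw an independent $Z'\sim N(0,I_n)$ and output
$$m^+=m+(vI-\sigma^2TT^\top)^{1/2}Z'.$$
Otherwise output $m^+=0$.

## 4 Upper Bounds

### 4.1 Results for the Pseudo-Outcomes

Let $R^2=\sum_a\|\tilde f_a-f_a^\star\|_{\mathcal F}^2$. Under zero initialization, $R\le M$.

**Theorem 3 (Universal Pseudo-Outcomes).** Under Assumptions 1–3, write $m=h^\star(X)+T\varepsilon+b$. There is an event $E$ with $\mathbb P(E)\ge1-\delta$ on which
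$$TT^\top\preceq(1+\alpha)\operatorname{diag}(1/\omega_t),\qquad\sum_{t=1}^n\omega_tb_t^2\le\frac{4R^2}{\eta}. \tag{2}$$
Moreover, every non-anticipating $g$ satisfies
$$\mathbb E\Big[\mathbf 1_E\exp\Big(\langle g,T\varepsilon\rangle-\frac{(1+\alpha)\sigma^2}{2}\sum_t\frac{g_t^2}{\omega_t}\Big)\Big]\le1. \tag{3}$$
For exogenous covariates, $g$ may also depend on $X$, and (3) holds conditionally on $X$.

**Discussion.** The proof is in Appendix A. With $\omega_t=\pi_t(1-\pi_t)$, the variance proxy in (3) is the variance of the oracle (1), up to the factor $1+\alpha$. The bias bound is a sum over all $n$ units, and it grows only as $\log n$. Both bounds hold even when the response functions can only be learned slowly and the propensities cannot be learned at all.

### 4.2 Reduction to I.I.D. Regression

**Theorem 4 (Reduction).** In addition to Assumptions 1–3, suppose that $\omega_t\ge\omega$ and that $\varepsilon_t\sim N(0,\sigma^2)$ given $(\mathcal G_t^-,X)$. For $r>0$, put $\Delta=2r/(s\sqrt\eta)$. Then every measurable set $A$ satisfies
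$$\mathbb P\big((X,m^+)\in A\big)\le\Phi\big(\Phi^{-1}(Q_v(A))+\Delta\big)+\delta+\mathbb P(R>r).$$
In particular, the law of $(X,m^+)$ is within total variation $\Delta/2+\delta+\mathbb P(R>r)$ of $Q_v$.

For example, take zero initialization, $\alpha=1$, $r=M$ and $s=2M/\sqrt\eta$. Then $v\lesssim(\sigma^2+M^2\log(n/\delta))/\omega$. Any procedure that fails with probability $q$ under $Q_v$ fails on $(X,m^+)$ with probability at most $\sqrt{eq}+\delta$.

A warm start removes the logarithm and gives the exact constant.

**Corollary 5 (Reduction with Optimal Variance).** Let the covariates be i.i.d. on $[0,1]^d$ with density bounded below, and let the noise be as in Theorem 4. Let $f_0^\star,f_1^\star$ lie in a known ball of $H^\beta$ with $\beta>d/2$. Suppose $\pi_t\in[\kappa,1-\kappa]$ for a fixed, known $\kappa$.

Then a randomized function of the data is within total variation $o(1)$ of $Q_{v_n}$, where
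$$v_n\to\frac{\sigma^2}{\kappa(1-\kappa)} .$$
The convergence is uniform over the ball and over all such adaptive policies.

**Discussion.** The proofs are in Appendix B. Here $Q_{v_n}$ is the law of an i.i.d. regression sample of size $n$, and it involves no nuisance function. By Lemma 1, its variance cannot be lowered even for a randomized trial with known probability $\kappa$. Confidence bands, tests of heterogeneity and adaptive pointwise estimators can all be applied unchanged, and their error probabilities change by $o(1)$.

### 4.3 Results for $L^2$-Error and Point Evaluation

In this subsection the noise need only be sub-Gaussian. We impose Assumptions 1–3 and $\omega_t\ge\omega$, and use $\alpha=1$ with zero initialization.

**Corollary 6 (Linear Second Stage).** Let the covariates be exogenous, and let $L=L(X)$ be a linear map from $\mathbb R^n$ to a Hilbert space. With probability at least $1-2\delta$,
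$$\|L(m-h^\star(X))\|^2\lesssim\frac{\sigma^2\|L\|_{\rm HS}^2\log(2/\delta)+M^2\|L\|_{\rm op}^2\log(n/\delta)}{\omega}.$$

**Discussion.** In the notation of Kim (2026), second-stage KRR corresponds to $L=\Sigma_{\rm ref}^{1/2}(W^\top W+n\lambda I)^{-1}W^\top$. With i.i.d. covariates, the covariance concentration used there gives $LL^\top\preceq CS_\lambda/n$. The ridge bias depends only on $X$ and is unchanged.

That paper's general error bound therefore holds under adaptive assignment, and so do its rates for all three contrast models. For a contrast in $H^\gamma$, these are $(n\omega)^{-2\gamma/(2\gamma+d)}$ in $L^2$ and $(n\omega)^{-(2\gamma-d)/(2\gamma)}$ at a point, up to logarithms.

**Corollary 7 (Arbitrary Contrast Class).** Let $\hat h$ minimize $\|m-h(X)\|$ over a fixed finite class $\mathcal H$. For any covariate process, with probability at least $1-2\delta$,
$$\|\hat h-h^\star\|_n^2\le3\min_{h\in\mathcal H}\|h-h^\star\|_n^2+C\,\frac{\sigma^2\log(|\mathcal H|/\delta)+M^2\log(n/\delta)}{n\omega}.$$
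Suppose further that the covariates are i.i.d. and that $h^\star$ and all $h\in\mathcal H$ are bounded by $B$. Then, with probability at least $1-3\delta$, the same bound holds in $L^2(\mathcal P_x)$ up to constants, with $\sigma^2+B^2$ in place of $\sigma^2$.

**Discussion.** Suppose $h^\star(x)=\tilde h(Px)$ on the unit ball of $\mathbb R^d$. Here $P$ is an unknown $k\times d$ matrix of norm at most one, and $\tilde h$ lies in a $\gamma$-Hölder ball. This class has sup-norm $u$-nets of log-cardinality $O(u^{-k/\gamma}+kd\log(3/u))$. For fixed $\sigma$ and $M$, Corollary 7 gives the rate
$$(n\omega)^{-2\gamma/(2\gamma+k)}+\frac{kd\log n}{n\omega}.$$
This addresses the statistical side of the unknown-projection question raised by Kim (2026).

## 5 Lower Bounds: The Role of the Kernel

Let $\mathcal B$ be any convex, symmetric class of functions $\mathcal X\to[-1,1]$. Our lower bounds hold already for independent data.

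Fix distinct points $x_1,\dots,x_k$. Draw independent treatments $a_i\sim\mathrm{Bernoulli}(\pi_i)$ with unknown $\pi_i\in[1/4,3/4]$, and let the noise be $N(0,1)$. A map $m=m(a,y)\in\mathbb R^k$, which may depend on $\mathcal B$ and on the points, has *noise level* $\tau$ if
$$\mathbb E\langle g,m-h^\star(X)\rangle^2\le\tau^2\|g\|^2\quad\text{for all }g\in\mathbb R^k,\text{ all }\pi,\text{ and all }f_0^\star,f_1^\star\in\mathcal B. \tag{4}$$
This is a minimal form of structure adaptivity. It says that least squares on $m$, over any line of functions through $h^\star$, has in-sample risk at most $\tau^2/k$.

We compare three quantities, each taken at the worst design with $k\le n$ points:

- $\tau_n(\mathcal B)$ is the best noise level of any map.
- $\tau_n^{\rm lin}(\mathcal B)$ is the best noise level of a map $m=L(a)y$. This form includes outcome-free weighting, matching and KRR imputation.
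- $\Gamma_n(\mathcal B)$ is the smallest radius of an RKHS ball containing $\mathcal B$ restricted to the design, over kernels with $K(x_i,x_i)\le1$.

**Theorem 8 (Necessity of Kernels).** For every such class $\mathcal B$,
$$\frac{\Gamma_n(\mathcal B)}{7\log(en)}\le\tau_n^{\rm lin}(\mathcal B)\le5\big(1+\Gamma_n(\mathcal B)\big),\qquad\tau_n(\mathcal B)\ge\frac{c\,\Gamma_n(\mathcal B)}{n^{1/4}\log^2(en)} .$$

**Corollary 9 (Sparse Models and Neural Networks).**

1. Let $n$ be a power of two, and let $\mathcal B=\{\langle\theta,\cdot\rangle:\|\theta\|_1\le1\}$ on $\{\pm1\}^n$. Then $\Gamma_n\ge\sqrt n$ and
$$\frac{n^{1/4}}{\log(en)}\lesssim\tau_n\lesssim\big(n\log(en)\big)^{1/4}.$$
2. Let $\mathcal B$ be the symmetric convex hull of the ReLU units $\langle w,\cdot\rangle_+$ on the sphere $\mathbb S^d$, with $w\in\mathbb S^d$. Then $\tau_n\ge c_d\,n^{1/4-3/(2d)}/\log(en)$, which grows polynomially for $d\ge7$.

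**Discussion.** The proofs are in Appendix C. Linear pseudo-outcomes with polylogarithmic noise level exist if and only if the outcome class lies, on every design, in a kernel ball of polylogarithmic radius. Part 1 shows that the exponent $1/4$ in the nonlinear bound is sharp.

Part 1 also separates our problem from scalar estimation. If $g$ is known in advance, balancing weights tailored to $g$ estimate $\langle g,h^\star(X)\rangle$ with squared error $O(\|g\|^2\log n)$ (cf. Hirshberg and Wager, 2021). Yet every first stage that ignores the contrast structure has risk at least $n^{-1/2}$, up to logarithms, on some one-dimensional contrast class. That is the rate for learning the nuisance itself.

# Supplementary Materials

**Appendix Roadmap.** Appendix A proves Theorem 3, and Appendix B derives the other upper bounds from it. Appendix C proves the results of Section 5, and Appendix D those of Section 2.3. Appendix E lists limitations.

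## A General Theory and Proof of Theorem 3

Until Section A.4, fix an arm $a$. Write
$$o_t=\mathbf 1(a_t=a),\qquad p_t=p_{a,t},\qquad k_t=\|\phi_t\|^2\le1,\qquad A_t=I-\eta\,o_t\,\phi_t\otimes\phi_t .$$
Sections A.1 and A.2 are deterministic and hold for any $\eta\in(0,1]$.

### A.1 Error Decomposition

For $g\in\mathbb R^n$, define a forward recursion by $S_0=0$ and
$$\tilde S_t=S_{t-1}+g_t\phi_t,\qquad S_t=A_t\tilde S_t,\qquad u_t=\eta\langle\phi_t,\tilde S_t\rangle,\qquad w_t=o_tu_t .$$
The error $D_t=\hat f_{a,t}-f_a^\star$ satisfies $D_t=A_tD_{t+1}+\eta o_t\varepsilon_t\phi_t$. Taking the inner product with $\tilde S_t$ gives
$$\langle S_{t-1},D_t\rangle+g_tD_t(x_t)=\langle S_t,D_{t+1}\rangle+w_t\varepsilon_t .$$
Summing over $t$,
$$\sum_tg_tD_t(x_t)=\sum_tw_t\varepsilon_t+\langle S_n,\tilde f_a-f_a^\star\rangle. \tag{5}$$
We must bound $\|w\|$ and $\|S_n\|$ for all $g$ simultaneously.

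### A.2 An Isometric Dilation

Put $c_t=\sqrt{o_t\eta(2-\eta k_t)}$, so that
$$\|A_t\theta\|^2=\|\theta\|^2-c_t^2\langle\phi_t,\theta\rangle^2. \tag{6}$$
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define $V_t:\mathcal F\to\mathcal F\oplus\mathbb R^n$ and the lifted features $\psi_t$ by
$$V_0\theta=\theta,\qquad V_t\theta=V_{t-1}A_t\theta+c_t\langle\phi_t,\theta\rangle e_t,\qquad\psi_t=V_{t-1}\phi_t .$$
By (6) and induction, $V_t$ is an isometry with range in $\mathcal F\oplus\operatorname{span}(e_1,\dots,e_t)$. It is $\mathcal G_t$-measurable, and its adjoint satisfies
$$V_t^*z=A_tV_{t-1}^*z+c_t\langle e_t,z\rangle\phi_t. \tag{7}$$

**Lemma A.1.** For every $g\in\mathbb R^n$,
$$\eta\|S_n\|^2+\sum_t(2-\eta k_t)w_t^2=\eta\Big\|\sum_tg_t\psi_t\Big\|^2\le2\sum_tg_tu_t .$$

*Proof.* Let $Z_t=\sum_{j\le t}g_j\psi_j$, which is orthogonal to $e_t$. If $V_{t-1}^*Z_{t-1}=S_{t-1}$, then $V_{t-1}^*Z_t=\tilde S_t$, and (7) gives $V_t^*Z_t=S_t$. So this identity holds for all $t$. Therefore
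$$\|Z_t\|^2-\|Z_{t-1}\|^2=2g_t\langle\phi_t,S_{t-1}\rangle+k_tg_t^2=\|\tilde S_t\|^2-\|S_{t-1}\|^2 .$$
By (6), $\eta\|\tilde S_t\|^2=\eta\|S_t\|^2+(2-\eta k_t)w_t^2$. Summing over $t$ proves the equality. The middle expression above also equals $2g_tu_t/\eta-k_tg_t^2$, which proves the inequality. ∎

**Lemma A.2.** We have $\displaystyle\sum_to_t\,\psi_t\otimes\psi_t\preceq\frac{4}{\eta(2-\eta)}I$.

*Proof.* Fix $z\in\mathcal F\oplus\mathbb R^n$ and set
$$\theta_t=V_t^*z,\qquad z_t=\langle e_t,z\rangle,\qquad r_t=\langle\psi_t,z\rangle=\langle\phi_t,\theta_{t-1}\rangle .$$
Let $\gamma_t=1-\eta o_tk_t\in[0,1]$. Then $A_t\phi_t=\gamma_t\phi_t$ and $c_t^2k_t=1-\gamma_t^2$. By (6) and (7),
$$\|\theta_t\|^2=\|\theta_{t-1}\|^2-c_t^2r_t^2+2c_t\gamma_tr_tz_t+(1-\gamma_t^2)z_t^2=\|\theta_{t-1}\|^2+z_t^2-(c_tr_t-\gamma_tz_t)^2 .$$
Summing gives $\sum_t(c_tr_t-\gamma_tz_t)^2\le\|\theta_0\|^2+\sum_tz_t^2=\|z\|^2$. By the triangle inequality, $\sum_tc_t^2r_t^2\le4\|z\|^2$. Finally, $c_t^2\ge o_t\eta(2-\eta)$. ∎

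### A.3 Good Event

Each $\psi_t$ is the image of $\phi_t$ under an isometry determined by the past. The lifted features therefore inherit the overlap condition.

**Lemma A.3.** Let $\vartheta=\alpha/5$ and $\ell=\log(8n/\delta)$. With probability at least $1-\delta/2$,
$$(1-2\vartheta)\sum_tp_t\,\psi_t\otimes\psi_t\preceq\sum_to_t\,\psi_t\otimes\psi_t+\frac\ell\vartheta I .$$

*Proof.* Put $\xi_t=\vartheta(1-2\vartheta)p_t-\vartheta o_t$, $U_t=\xi_t\,\psi_t\otimes\psi_t$ and $Y_t=\sum_{j\le t}U_j$.

We have $\|\psi_t\|\le1$ and $\xi_t^2\le\vartheta^2(p_t+o_t)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$e^{U_t}-I\preceq(\xi_t+\xi_t^2)\,\psi_t\otimes\psi_t\preceq(\vartheta-\vartheta^2)(p_t-o_t)\,\psi_t\otimes\psi_t. \tag{8}$$
Conjugating Assumption 3 by $V_{t-1}$ then gives $\mathbb E[e^{U_t}-I\mid\mathcal G_{t-1}]\preceq I/n$.

Let $P_t$ be the projection onto $\operatorname{span}(\psi_1,\dots,\psi_t)$, and let $\Psi_t=\operatorname{tr}(P_te^{Y_t})$. The Golden–Thompson inequality on the finite-dimensional range of $P_t$ yields
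$$\Psi_t\le\operatorname{tr}(P_te^{Y_{t-1}})+\operatorname{tr}\big(e^{Y_{t-1}}(e^{U_t}-I)\big).$$
The first term is at most $\Psi_{t-1}+1$. In the second, write $e^{Y_{t-1}}=P_{t-1}e^{Y_{t-1}}+(I-P_{t-1})$. The first part contributes at most $\Psi_{t-1}/n$ in conditional expectation. The second contributes at most $1$, by (8).

Hence $\mathbb E\Psi_t\le(1+1/n)\mathbb E\Psi_{t-1}+2$. As $\Psi_0=0$, we obtain $\mathbb E\Psi_n\le2n(e-1)<4n$. By Markov's inequality, $Y_n\preceq\ell I$ with probability at least $1-\delta/2$. Dividing by $\vartheta$ completes the proof. ∎

### A.4 Proof of Theorem 3

Let $E$ be the event that Lemma A.3 holds for both arms. Note that $\eta=\vartheta^2/\ell\le\vartheta^2/2$. For every $g$,
$$\Big\|\sum_tg_t\psi_t\Big\|^2\le\Big\|\sum_tp_t\,\psi_t\otimes\psi_t\Big\|_{\rm op}\sum_t\frac{g_t^2}{p_t}.$$
Combine this with Lemmas A.1–A.3 and divide by $2-\eta$. On $E$, for all $g\in\mathbb R^n$,
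$$\|w\|^2+\frac\eta2\|S_n\|^2\le\frac{(1-\eta/2)^{-2}+\vartheta/(2-\eta)}{1-2\vartheta}\sum_t\frac{g_t^2}{p_t}.$$
Since $\vartheta\le1/5$, the prefactor is at most $(1+\vartheta)/(1-2\vartheta)\le1+5\vartheta=1+\alpha$.

Now mark the arm by a superscript. By (5),
$$T^\top g=w^{(1)}-w^{(0)},\qquad\langle g,b\rangle=\langle S_n^{(1)},\tilde f_1-f_1^\star\rangle-\langle S_n^{(0)},\tilde f_0-f_0^\star\rangle .$$
The vectors $w^{(0)}$ and $w^{(1)}$ have disjoint supports. Adding the bounds for the two arms gives
$$\|T^\top g\|^2\le(1+\alpha)\sum_t\frac{g_t^2}{\omega_t},\qquad\langle g,b\rangle^2\le\frac{4R^2}{\eta}\sum_t\frac{g_t^2}{\omega_t}.$$
Taking $g_t=\omega_tb_t$ in the second inequality completes the proof of (2).

If $g$ is non-anticipating, then so is $T^\top g$. Iterating Assumption 1 gives
$$\mathbb E\exp\big(\langle T^\top g,\varepsilon\rangle-\sigma^2\|T^\top g\|^2/2\big)\le1 .$$
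Restricting to $E$ proves (3). For exogenous covariates, the same argument applies conditionally on $X$. ∎

## B Proofs of the Remaining Upper Bounds

### B.1 Proof of Theorem 4

Let $T_t$ be the $t$-th column of $T$. Define $\bar T$ by its columns
$$\bar T_t=T_t\,\mathbf 1\Big(\sum_{j\le t}T_jT_j^\top\preceq(1+\alpha)I/\omega\Big).$$
Each $\bar T_t$ is $\mathcal G_t^-$-measurable, and $\bar T=T$ on $E$. Moreover, we always have
$$\Sigma:=vI-\sigma^2\bar T\bar T^\top\succeq(s^2/\omega)I .$$

Put $N=\bar T\varepsilon+\Sigma^{1/2}Z'$. For fixed $g$, integrating out $Z'$ gives
$$\mathbb E[e^{\langle g,N\rangle}\mid X]=e^{v\|g\|^2/2}\,\mathbb E\Big[\prod_te^{\langle g,\bar T_t\rangle\varepsilon_t-\sigma^2\langle g,\bar T_t\rangle^2/2}\,\Big|\,X\Big]=e^{v\|g\|^2/2}.$$
Thus $(X,h^\star(X)+N)$ has law exactly $Q_v$.

Let $E'=E\cap\{R\le r\}$ and $\bar b=b\,\mathbf 1_{E'}$. On $E'$ we have $m^+=h^\star(X)+N+\bar b$. Given $\mathcal G_n$, the vectors $N$ and $N+\bar b$ are Gaussian with the same covariance $\Sigma$. By (2), $\bar b^\top\Sigma^{-1}\bar b\le\Delta^2$.

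Let $q$ and $q'$ be the conditional probabilities of $A$ without and with the shift $\bar b$. The Neyman–Pearson lemma gives $q'\le\Phi(\Phi^{-1}(q)+\Delta)$. The right side is concave in $q$, so Jensen's inequality proves the first claim. The second follows because the right side exceeds $q$ by at most $\Delta/\sqrt{2\pi}$. ∎

### B.2 Proof of Corollary 5

Let $\rho=n^{-\beta/(2\beta+d)}$. The Sobolev ball contains a sup-norm $\rho$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\rho^{-d/\beta}=n\rho^2$ (Birman and Solomjak, 1967). Let $\tilde f_a$ be the least-squares fit over $\mathcal N$ in arm $a$.

For $f\in\mathcal N$, write $J(f)=\sum_to_t(f-f_a^\star)^2(x_t)$. With probability $1-O(1/n)$, all $f\in\mathcal N$ satisfy
$$\Big|\sum_to_t\varepsilon_t(f-f_a^\star)(x_t)\Big|\le\frac{J(f)}4+Cn\rho^2,\qquad J(f)\ge\frac{n\kappa}2\|f-f_a^\star\|_{L^2(\mathcal P_x)}^2-Cn\rho^2 .$$
Each bound follows from an exponential supermartingale and a union bound. The first uses Assumption 1. The second uses $\mathbb E e^{-U}\le e^{-\mathbb EU/2}$ for $U\in[0,1]$, applied conditionally to the rescaled summands of $J(f)$.

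Comparing $\tilde f_a$ with the net point nearest to $f_a^\star$ gives $J(\tilde f_a)\lesssim n\rho^2$. Hence $\|\tilde f_a-f_a^\star\|_{L^2}\lesssim\rho$.

Fix $\beta'\in(d/2,\beta)$. Run Algorithm 1 from these initial functions with $\mathcal F=H^{\beta'}$, rescaled so that $K(x,x)\le1$. By Sobolev interpolation, $R\le r:=C\rho^{1-\beta'/\beta}$ with probability $1-O(1/n)$.

Apply Theorem 4 with $\alpha=s=1/\log n$, $\delta=1/n$ and $\omega=\kappa(1-\kappa)$. Then $\Delta\lesssim r\log^{5/2}n\to0$ and $v\to\sigma^2/\omega$. ∎

### B.3 Proof of Corollary 6

We may assume that $L$ is nonzero and maps into $\mathbb R^n$. Let $G\sim N(0,I_n)$ be independent of the data, and let $\lambda=\omega/(8\sigma^2\|L\|_{\rm HS}^2)$. Apply (3) to $g=\sqrt{2\lambda}L^\top G$ for each value of $G$, and then average over $G$:
$$\mathbb E\big[\mathbf 1_Ee^{\lambda\|LT\varepsilon\|^2}\mid X\big]\le\mathbb E_G\exp\Big(\frac{\|L^\top G\|^2}{4\|L\|_{\rm HS}^2}\Big)\le\mathbb Ee^{G_1^2/4}=\sqrt2 .$$
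The second inequality is Jensen's. Markov's inequality now bounds $\|LT\varepsilon\|^2$, and (2) gives $\|Lb\|^2\le4M^2\|L\|_{\rm op}^2/(\eta\omega)$. ∎

### B.4 Proof of Corollary 7

For each $h\in\mathcal H$, the vector $g=(h-h^\star)(X)$ is non-anticipating. Apply (3) to $\pm\omega g/(8\sigma^2)$ and take a union bound. With probability at least $1-2\delta$, the event $E$ holds and every $h\in\mathcal H$ satisfies
$$|\langle g,T\varepsilon\rangle|\le\frac{\|g\|^2}8+\frac{8\sigma^2}\omega\log\frac{2|\mathcal H|}\delta .$$
Also $|\langle g,b\rangle|\le\|g\|^2/8+2\|b\|^2$. It follows that
$$\tfrac12\|g\|^2-U\le\|m-h(X)\|^2-\|m-h^\star(X)\|^2\le\tfrac32\|g\|^2+U,$$
where $U=16\big(\sigma^2\log(2|\mathcal H|/\delta)+M^2/\eta\big)/\omega$. Comparing $\hat h$ with any $h$ proves the first claim.

For i.i.d. covariates, Bernstein's inequality gives, with probability at least $1-\delta$ and for all $h\in\mathcal H$,
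$$\big|\|h-h^\star\|_n^2-\|h-h^\star\|_{L^2}^2\big|\le\tfrac12\|h-h^\star\|_{L^2}^2+CB^2\log(|\mathcal H|/\delta)/n .$$
This proves the second claim. ∎

## C Proofs of Theorem 8 and Corollary 9

### C.1 Upper Bound

On a given design, choose a kernel whose ball of radius $\Gamma_n$ contains $\mathcal B$. Run Algorithm 1 from zero with $\eta=1/2$. The resulting map is linear in $y$.

Let $p_t$ be the true probability of the arm. Since $u_t$ is determined before $a_t$,
$$\mathbb E[2g_tu_t]\le g_t^2/p_t+\mathbb E[p_tu_t^2]=g_t^2/p_t+\mathbb Ew_t^2 .$$
Lemma A.1 then gives $\mathbb E\|S_k\|^2+\mathbb E\|w\|^2\le2\sum_tg_t^2/p_t$. Summed over both arms, the right side is at most $\frac{32}3\|g\|^2$. By (5) and the Cauchy–Schwarz inequality, (4) holds with $\tau^2=\frac{32}3(1+2\Gamma_n^2)$. Hence $\tau\le5(1+\Gamma_n)$.

### C.2 From Prediction Residuals to Kernel Balls

Let $\nu$ be a probability measure on $\mathcal B$, and put $\mathsf C(x,x')=\mathbb E_\nu f(x)f(x')$. For a design $S$ whose matrix $\mathsf C_S$ is nonsingular, define
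$$d_i=\frac1{(\mathsf C_S^{-1})_{ii}}=\frac{\det\mathsf C_S}{\det\mathsf C_{S\setminus i}},\qquad\Lambda=\sum_{i\in S}d_i,\qquad q_i(f)=d_i(\mathsf C_S^{-1}f)_i .$$
Here $f$ is identified with its values on $S$. Thus $q_i$ is the residual from predicting $f_i$ linearly from the other values, and
$$\mathbb E_\nu[q_if_j]=d_i\mathbf 1(i=j),\qquad\mathbb E_\nu\|q\|^2=\Lambda. \tag{9}$$
Let $\Lambda_n$ be the supremum of $\Lambda$ over all $\nu$ and all such $S$ with $|S|\le n$.

**Lemma C.1.** Let $\mu$ be a probability measure on $\mathcal X$. Suppose that $\mu$ is finitely supported, or that $\mathcal X$ is a compact metric space and $\mathsf C$ is continuous. Then the eigenvalues of $\mathsf C$ on $L^2(\mu)$ satisfy $\sqrt{\rho_k}\le e\sqrt{\Lambda_n}/k$ for $k\le n$. Consequently,
$$\Gamma_n\le e\sqrt{\Lambda_n}\,\log(en).$$

*Proof.* A nonsingular design of size $k\le n$ has some $d_i\le\Lambda_n/k$. By induction, $\det\mathsf C_S\le\Lambda_n^k/k!$. The Fredholm expansion gives
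$$\rho_k^k\le\sum_{j_1<\dots<j_k}\rho_{j_1}\cdots\rho_{j_k}=\frac1{k!}\int\det[\mathsf C(x_i,x_j)]\,d\mu^{\otimes k}\le\frac{\Lambda_n^k}{(k!)^2}.$$
The first claim follows from $k!\ge(k/e)^k$.

For a finite subclass, the smallest kernel radius on a design is the factorization norm $\gamma_2(F)$ of the matrix $F=(f_j(x_i))$. By Lee et al. (2008), $\gamma_2(F)$ equals the maximum, over probability vectors $\mu$ and $\nu$, of the trace norm of $\operatorname{diag}(\mu)^{1/2}F\operatorname{diag}(\nu)^{1/2}$. That trace norm is $\sum_{k\le n}\sqrt{\rho_k}\le e\sqrt{\Lambda_n}\log(en)$.

To pass to all of $\mathcal B$, note that $\|f\|_K\le M$ means $ff^\top\preceq M^2K$. This is a closed condition on the compact set of kernel matrices with diagonal at most one, so the finite intersection property applies. ∎

### C.3 Using the Unknown Propensity

Let $m$ have noise level $\tau$. Take any random pair $(f,u)$ with $f\in\mathcal B$ and $u\in\mathbb R^k$, and set $f_0^\star=0$ and $f_1^\star=f$. Draw independent uniform signs $z_i$, and put
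$$\pi_i=\tfrac12+\tfrac14z_i,\qquad g_i=\big(\tfrac12-z_i\big)u_i .$$
Marginally, $a$ is uniform on $\{0,1\}^k$ and independent of $(f,u,\varepsilon)$. Moreover,
$$\mathbb E\big[\tfrac12-z_i\mid a,f,u,\varepsilon\big]=1-a_i,\qquad\mathbb E\big(\tfrac12-z_i\big)^2=\tfrac54 .$$
Applying (4) conditionally on $(f,u,z)$ and then averaging gives
$$\big|\mathbb E\langle(1-a)\circ u,\,m-f\rangle\big|\le\tau\sqrt{\tfrac54\mathbb E\|u\|^2}. \tag{10}$$

### C.4 Linear Maps

Take $f\sim\nu$ and $u=q(f)$. Since $m=L(a)(a\circ f+\varepsilon)$, equation (9) gives $\mathbb E[q_im_i\mid a]=0$ whenever $a_i=0$. The left side of (10) is therefore $\Lambda/2$, so $\Lambda\le5\tau^2$. Lemma C.1 and $e\sqrt5<7$ prove the lower bound on $\tau_n^{\rm lin}$.

### C.5 Arbitrary Maps

We build $f$ from many small pieces, so that $m$ responds almost linearly to each piece.

**Construction.** Let $J=\lceil\sqrt n\rceil$. Let $N\ge1$ be the smallest integer with $N!\ge Jn$, so that $N\lesssim\log(en)$.

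Bernstein's inequality states that $|P'(0)|\le N\sup_{[-1,1]}|P|$ for polynomials of degree at most $N$. By the Hahn–Banach theorem, $P\mapsto P'(0)$ is represented by a signed measure of mass at most $N$. Hence there is a random pair $(\xi,\chi)$ with $|\xi|\le1$, $|\chi|\le N$ and
$$\mathbb E[\chi\xi^j]=\mathbf 1(j=1),\qquad0\le j\le N. \tag{11}$$
Draw independent copies $(\xi_l,\chi_l)$ and, independently, $f^l\sim\nu$ for $l\le J$. Set
$$f=\frac1J\sum_l\xi_lf^l\in\mathcal B,\qquad u=\sum_l\chi_l\,q(f^l).$$
By (9) and (11),
$$\mathbb E\|u\|^2\le JN^2\Lambda,\qquad\mathbb E\langle(1-a)\circ u,f\rangle=\Lambda/2. \tag{12}$$

**The term involving $m$.** Define
$$f^-=f-\xi_1f^1/J,\qquad\zeta=a\circ f^1/J,\qquad\mathsf e=m(a,\,a\circ f^-+\varepsilon)-f^- .$$
Then $f^-\in\mathcal B$ and $\|\zeta\|\le1$. The vector $\mathsf e$ is independent of $(f^1,\xi_1,\chi_1)$. Applying (4) to each coordinate, with $\pi\equiv1/2$, gives $\mathbb E\|\mathsf e\|^2\le n\tau^2$.

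By symmetry in $l$, the identity $\mathbb E\chi_1=0$, and a Gaussian change of measure,
$$\mathbb E\langle(1-a)\circ u,m\rangle=J\,\mathbb E\Big[\chi_1\big\langle(1-a)\circ q(f^1),\mathsf e\big\rangle\,e^{\xi_1\langle\zeta,\varepsilon\rangle-\xi_1^2\|\zeta\|^2/2}\Big].$$
Expand the exponential in Hermite polynomials as $\sum_j\xi_1^jH_j(\zeta,\varepsilon)$. Given $\zeta$, the $H_j$ are orthogonal, with second moments $\|\zeta\|^{2j}/j!$. The terms fall into three groups.

- The terms $j=0,2,\dots,N$ vanish by (11).
- The term $j=1$ has $H_1=\langle a\circ f^1,\varepsilon\rangle/J$. It vanishes on averaging over $f^1$, by (9), because $a$ and $1-a$ have disjoint supports.
- The remaining terms together have second moment at most $\sum_{j>N}1/j!\le1/N!$.

The Cauchy–Schwarz inequality therefore gives
$$|\mathbb E\langle(1-a)\circ u,m\rangle|\le JN\sqrt{\Lambda n\tau^2/N!}\le N\tau\sqrt{J\Lambda}.$$

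**Conclusion.** Combining this with (10) and (12) yields $\Lambda/2\le(1+\sqrt5/2)N\tau\sqrt{J\Lambda}$. Hence
$$\sqrt{\Lambda_n}\lesssim n^{1/4}\log(en)\,\tau_n. \tag{13}$$
Lemma C.1 completes the proof of Theorem 8. ∎

### C.6 Proof of Corollary 9

**Part 1.** Use the rows of a Hadamard matrix as the design, and let $\nu$ be uniform on the coordinate functions. Then $\mathsf C_S=I$ and $\Lambda=n$, so (13) gives the lower bound on $\tau_n$. The trace-norm formula with uniform $\mu$ gives $\Gamma_n\ge\sqrt n$.

For the upper bound, let $\hat f_a$ be the least-squares fit over $\mathcal B$ in arm $a$, and take $m=(\hat f_1-\hat f_0)(X)$. On any design, the unnormalized Gaussian and Rademacher complexities of $\mathcal B$ are $O(\sqrt{n\log(en)})$.

The basic inequality for least squares bounds $\mathbb E\sum_io_i(\hat f_a-f_a^\star)^2(x_i)$ by this order. Symmetrization and contraction give the same bound for $\mathbb E\sup_f\sum_i(\mathbb Eo_i-o_i)(f-f_a^\star)^2(x_i)$. Since $\mathbb Eo_i\ge1/4$, we get $\mathbb E\|m-h^\star(X)\|^2\lesssim\sqrt{n\log(en)}$, which implies the claim.

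**Part 2.** Let $\mu$ be uniform on $\mathbb S^d$, and let $\nu$ be the law of $\langle w,\cdot\rangle_+$ for uniform $w$. On spherical harmonics of even degree $j$, the kernel $\mathsf C$ has eigenvalue of order $j^{-d-3}$, with multiplicity of order $j^{d-1}$ (Bach, 2017, Appendix D). Thus $\rho_n\ge c_d\,n^{-1-3/d}$. Lemma C.1 gives $\sqrt{\Lambda_n}\ge c_d\,n^{1/2-3/(2d)}$, and (13) finishes the proof. ∎

## D Proofs for Section 2.3

### D.1 Proof of Lemma 1

Compare $(f_0^\star,f_1^\star)=(0,0)$ with the pair of constants $(-\kappa,1-\kappa)/\sqrt n$. Given the design, the squared distance between the two mean vectors is $n^{-1}\sum_t(a_t-\kappa)^2$, which tends to $\kappa(1-\kappa)$. The total variation between the two data laws therefore tends to $2\Phi\big(\sqrt{\kappa(1-\kappa)}/(2\sigma)\big)-1$.

The two target laws are at distance $2\Phi\big(1/(2\sqrt{v_n})\big)-1$. A randomized map cannot increase total variation, and the claim follows. ∎

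### D.2 Proof of Proposition 2

The example accumulates, over strata, the negative bias of adaptive sample means (Nie et al., 2018).

Use $\pi_t=1/2$ in the first half of the study. Let $G_j$ be the sum of the first-half treated outcomes in stratum $j$. In the second half, treat stratum $j$ with probability $3/4$ if $G_j>0$, and with probability $1/4$ otherwise.

Put $\lambda_0=n\bar\lambda$, and let $N_j$ be the size of stratum $j$. The first-stage estimate $\hat f_a(j)$ is the sum of the arm-$a$ outcomes in that stratum, divided by their number plus $\lambda_0$. The pseudo-outcome is $y_t-\hat f_0(x_t)$ for a treated unit and $\hat f_1(x_t)-y_t$ for a control. Summing these gives
$$\hat h=\frac1{n(1+\lambda)}\sum_j(N_j+\lambda_0)\big(\hat f_1(j)-\hat f_0(j)\big).$$

Condition on $X$ and on the first-half treatments. In stratum $j$, let $k_j$ be the number of first-half treated units and $N_j'$ the number of second-half units. Noise terms that do not enter any $G_j$ are independent of all treatments, so they contribute mean zero. In particular, $\mathbb E\hat f_0(j)=0$.

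Couple $B^+\sim\mathrm{Bin}(N_j',3/4)$ and $B^-\sim\mathrm{Bin}(N_j',1/4)$ so that $B^+\ge B^-$. Then
$$\mathbb E\hat f_1(j)=\sqrt{\frac{k_j}{2\pi}}\;\mathbb E\Big[\frac1{k_j+B^++\lambda_0}-\frac1{k_j+B^-+\lambda_0}\Big]\le-\sqrt{\frac{k_j}{2\pi}}\,\frac{N_j'}{2(N_j+\lambda_0)^2}.$$

Now remove the conditioning. For $n/D\ge C$, Chebyshev's inequality shows that $k_j\ge n/(8D)$, $N_j'\ge n/(4D)$ and $N_j\le2n/D$ hold together with probability at least $1/2$. Since $\lambda_0\le n/D$, we obtain $\mathbb E\hat h\le-c\sqrt{D/n}$, whereas $h^\star=0$. ∎

## E Limitations

Both response functions must lie in the RKHS, and the time order of the observations must be known.

The total variation reduction requires exogenous covariates, Gaussian noise of known variance, and a known lower bound on overlap. Theorem 3 requires none of these. When covariates react to past outcomes, Corollary 7 controls only the in-sample error.

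The characterization in Theorem 8 is two-sided only for linear maps. For nonlinear maps it rules out classes whose kernel radius grows polynomially faster than $n^{1/4}$, and we do not characterize the classes below that threshold.

The estimators based on nets are not claimed to be computationally efficient, and we report no numerical experiments.
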